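\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rank}{rank}

\title{Converse Theorems for Global Minimum Energy State Estimation: When Embedding and Symmetry are Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
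A nonlinear system has a finite-dimensional, globally optimal minimum energy filter if its state space embeds as the orbit of a matrix group in a way that makes the dynamics and the measurement equations linear.
Since the designer chooses the cost, one might expect other costs to yield such filters for many other systems.
This paper shows that they do not, within the class of \emph{analytic information filters}: filters with real analytic equations that use no prior and remain at rest until the first measurement.
A controllable and observable analytic system with compact measurement range has such a filter, propagating the value function of some cost that vanishes exactly on error-free explanations of the data, \emph{if and only if} it is a matrix group orbit in projective space with implicitly linear measurements.
For scalar sensors satisfying the observability rank condition in dimension at least two, Lie-group symmetry remains necessary even for piecewise smooth hybrid filters whose estimate is only within a constant factor of optimal.
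The results are applied to characterise the observable attitude sensors that admit an analytic information filter, and to rule out constant-factor optimal hybrid filters for attitude and gyroscope bias from scalar samples.
\end{abstract}

\section{Introduction}

A minimum energy filter selects the state that explains the data with the smallest model errors \cite{mortensen}.
Its memory is a value function on the state space, and practical designs on Lie-groups replace that function by a second order expansion \cite{zamani,saccon}.
Van Goor and Mahony \cite{vgm24} avoided this truncation for systems with two properties: the dynamics are generated by a matrix Lie-group, and the measurements satisfy linear equations, possibly implicit ones, in the space on which the group acts.
With a cost adapted to this structure, the value function is quadratic and finitely many numbers describe it everywhere.
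Linear embeddings also underlie the designs in \cite{choukroun,aguiar} and the recent global observers in \cite{liu}.

This leaves open whether the two properties are merely convenient.
The cost in \cite{vgm24} was chosen to suit the system, and a different choice might conceivably handle a system with no symmetry or a sensor with no linear description.

Existing converse results do not decide this question.
Fliess and Kupka \cite{fliess} characterised the systems that immerse in a state-affine system, and van Goor and Mahony \cite{vgm25} characterised the controllable systems that admit a synchronous error.
These results say when a particular design method applies, and they do not constrain other filters.
The closest work is that of L\'evine and Pigni\'e \cite{levine}, which ties exact finite-dimensional Bayesian filters for systems without dynamics noise to linear immersions.
There, as in the nonexistence results based on estimation algebras \cite{hms,kang}, the noise model is prescribed and its equations drive the proof.
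When the cost is unspecified there is no such equation to work with.

In this paper, we construct the embedding from the filter itself.
The filter states that can be reached with data consistent with a given system state lie, near the initial filter state, on a submanifold.
The prediction step acts linearly on the Taylor coefficients of the vector fields tangent to this submanifold, and we show that finitely many coefficients suffice for the whole state space.
The main results, all for analytic systems with complete vector fields, are the following.
\begin{itemize}
\item For a controllable and observable system with compact measurement range, an analytic information filter can propagate the value function of some admissible cost exactly when the system has the structure of \cite{vgm24} up to scale (Theorem \ref{thm:main}).
The same structure is needed just to detect whether the data contain errors.
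The scale can be removed when the symmetry has compact stabiliser (Corollary \ref{cor:euclid}).
\item If such a filter is only asked for an estimate within a constant factor of optimal, the system still immerses in a projective linear system whose equations can determine the state up to a discrete ambiguity (Theorem \ref{thm:estimate}).
\item For scalar sensors satisfying the observability rank condition in dimension at least two, symmetry is necessary for constant-factor optimality even among hybrid filters, with no analyticity or rest condition on the filter (Theorem \ref{thm:hybrid}).
\end{itemize}

The filters considered use no prior and must work for every input and sampling schedule.
The results do not exclude observers that converge only asymptotically, or filters that are optimal only locally.

\section{Preliminaries}

Analytic means real analytic, and a null set is a set of Lebesgue measure zero in charts.
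The bracket of vector fields is $[A,X] = \ad_A X = \tD X\,A - \tD A\,X$, and $e^{tX}$ is the flow of $X$.
Points of $\RP^{m-1}$ are lines in $\R^m$, so an equation $Cv=0$ makes sense for $v \in \RP^{m-1}$.

Let $\R\{z\}$ be the ring of convergent power series in $z \in \R^N$, and let $\mathfrak X = \R\{z\}^N$ be the module of germs of analytic vector fields at $0$.
The Taylor polynomial of degree $k$ of $X \in \mathfrak X$ is written $j^kX$, and $\calJ_k := j^k \mathfrak X$.
If $A \in \mathfrak X$ and $A(0)=0$, then $\ad_A$ induces a linear map of $\calJ_k$, and
\begin{align}\label{eq:jets}
j^k\big((e^{tA})_* X\big) = \exp(-t \ad_A)\, j^k X .
\end{align}
This map is block triangular with respect to degree.
Its eigenvalues are the numbers $\alpha\cdot\lambda - \lambda_i$ with $\alpha \in \mathbb N^N$ and $|\alpha| \le k$, where $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\tD A(0)$.

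We use the following standard facts.
\begin{itemize}
\item[(F1)] Every submodule $\calT \subseteq \mathfrak X$ is finitely generated, and $X \in \calT$ if and only if $j^kX \in j^k\calT$ for all $k$ (Krull's intersection theorem).
\item[(F2)] The ring of functions analytic near a closed cube in $\R^n$ is Noetherian \cite{frisch}.
\item[(F3)] A submodule of $\mathfrak X$ that is closed under brackets has an integral manifold through $0$; that is, an analytic submanifold whose tangent spaces are spanned by the generators of the module \cite{nagano}.
\item[(F4)] If the flows of a family of vector fields generate a transitive group, then for any points $\xi_0,\xi$ there are members $f_1,\dots,f_p$ of the family such that $t \mapsto e^{t_pf_p}\circ\dots\circ e^{t_1f_1}(\xi_0)$ takes the value $\xi$ at a point of $\R^p$ where it is a submersion \cite{sussmann}.
\item[(F5)] A finite-dimensional Lie-algebra generated by complete vector fields integrates to an action of a connected Lie-group \cite{palais}.
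A connected Lie-group is the product of a compact subgroup and finitely many one-parameter subgroups \cite{iwasawa}.
A compact set lies in a finite power of any neighbourhood of the identity, so the group is a product of finitely many one-parameter subgroups.
\end{itemize}

\section{Problem Description}

Let $\calM$ be a connected analytic manifold of dimension $d$, and consider the system
\begin{align}\label{eq:system}
\dot\xi = f_u(\xi), \qquad u \in \mathcal U,
\end{align}
where $\mathcal U$ is any set of input values and each $f_u$ is analytic and complete.
Let $\gothg$ be the Lie-algebra generated by the $f_u$.
The sensor is described by a measurement range $\calY \subseteq \R^n$ and, for each $y \in \calY$, the set $\Sigma_y \subseteq \calM$ of states that explain $y$ without error.
The usual case is $\Sigma_y = h^{-1}(y)$.
Known parameters such as reference directions can be included in $y$.

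A \emph{record} $D$ is a finite sequence of \emph{motions} $(u,t)$, in which the input $u$ is applied for a time $t \ge 0$, and \emph{samples} $(y,w)$, in which $y$ is measured with weight $w>0$.
Records are concatenated from left to right.
A sequence of motions $\gamma$ induces a diffeomorphism $\Phi_\gamma$ of $\calM$.
If $D$ has samples $y_1,\dots,y_p$ and $\gamma_j$ denotes the motions after the $j$th sample, then the \emph{consistent set} of $D$ is
\begin{align}\label{eq:consistent}
S(D) := \{ \xi \in \calM \mid \Phi_{\gamma_j}^{-1}(\xi) \in \Sigma_{y_j} \text{ for all } j \}.
\end{align}
The system is \emph{controllable} if motions can steer any state to any other.
It is \emph{observable} if for each $\xi$ there is a record with $S(D) = \{\xi\}$.

\begin{definition}\label{def:embedded}
The system is an \emph{embedded system with symmetry} if there are an injective analytic immersion $\iota : \calM \to \RP^{m-1}$, matrices $U_u \in \R^{m\times m}$, and a matrix $C(y)$ analytic near $\calY$, such that
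\begin{align}
\iota(e^{tf_u}\xi) &= \exp(-tU_u)\,\iota(\xi), \label{eq:lin_dyn}\\
\xi \in \Sigma_y &\iff C(y)\,\iota(\xi) = 0. \label{eq:lin_meas}
\end{align}
\end{definition}

This is the model of \cite{vgm24} with implicit measurements, except that the embedding vector is defined only up to scale.
An explicit output $y = C\xi$ takes this form once a constant coordinate is appended.

\subsection{Minimum Energy Filtering}

A cost assigns to each record a \emph{value function} $V_D : \calM \to [0,\infty]$.
We call the cost \emph{admissible} if
\begin{align}\label{eq:admissible}
V_D(\xi) = 0 \iff \xi \in S(D).
\end{align}
Nothing else is required of it.
The usual energy, with positive-definite penalties on dynamics and output errors and no initial cost, is admissible.
So is any cost within a constant factor of an admissible one.

A \emph{filter} has a state in $\R^N$ and a fixed initial value.
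At each motion or sample, the new state is a function of the old state and that event.
The state after the record $D$ is written $z(D)$.
The filter \emph{determines} a quantity if that quantity is a function of $z(D)$, and this function may be arbitrary.

The filter is \emph{consistent} if it determines an estimate $\hat\xi$ that lies in $S(D)$ whenever $S(D)$ is nonempty.
If, for some admissible cost and some $\beta<\infty$, the estimate satisfies
\begin{align}\label{eq:factor}
V_D(\hat\xi) \le \beta \inf_\calM V_D \qquad \text{for all records } D,
\end{align}
then the filter is consistent.

\begin{definition}\label{def:filter}
An \emph{analytic information filter} starts at $z=0$ in an open set $\mathcal Z \subseteq \R^N$, and processes a motion $(u,t)$ and a sample $(y,w)$ by
\begin{align}\label{eq:filter}
z \mapsto e^{tA_u}(z), \qquad z \mapsto e^{wK_y}(z),
\end{align}
respectively.
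The vector fields $A_u$ are analytic on $\mathcal Z$ with $A_u(0)=0$, and $K_y(z)$ is analytic in $(z,y)$ near $\mathcal Z\times\calY$.
\end{definition}

The rest condition $A_u(0)=0$ says that a filter with no data has nothing to propagate.
It holds automatically when distinct filter states represent distinct value functions, because \eqref{eq:admissible} forces $V_D \equiv 0$ before the first sample.
A sequence of motions $\gamma$ induces a germ $\Psi_\gamma$ of an analytic diffeomorphism that fixes $0$.

\begin{remark}
Continuous-time filters are covered when the sensor can be switched off and some input holds the system still, as $U=0$ does in \cite{vgm24}.
Take $A_u$ to be the filter dynamics with the sensor off, and $K_y$ to be the filter dynamics with the system still and the sensor reading $y$.
The weight is then the duration of the measurement.
\end{remark}

\section{Existence of Global Filters}

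\subsection{Analytic Information Filters}

Fix a controllable system and an analytic information filter.
A \emph{pattern} is a record whose weights $w=(w_1,\dots,w_p)$ are left free.
The consistent set depends only on the pattern.
The final filter state $E_D(w)$ of a pattern $D$ is analytic near $w=0$, where the rest condition gives
\begin{align}\label{eq:endpoint}
E_D(w) = e^{w_pX_p}\circ\dots\circ e^{w_1X_1}(0), \qquad X_j := (\Psi_{\gamma_j})_* K_{y_j}.
\end{align}
The \emph{rank} of $D$ is the generic rank of $\tD E_D$ near $0$.
Let $\rho \le N$ be the largest rank of a pattern with nonempty consistent set.
Call $D$ \emph{full at} $\xi$ if it has rank $\rho$ and $\xi \in S(D)$.
For such a pattern, define
\begin{align}\label{eq:module}
\calT_D := \{ X \in \mathfrak X \mid \rank [\,\tD E_D(w),\; X(E_D(w))\,] \le \rho \text{ for all small } w \}.
\end{align}
Equivalently, $X\circ E_D$ is in the column span of $\tD E_D$ over the fraction field of $\R\{w\}$, so $\calT_D$ is a submodule.
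Near a point where $\tD E_D$ has rank $\rho$, the image of $E_D$ is a $\rho$-dimensional submanifold, and \eqref{eq:module} says that $X$ is tangent to it.
Hence $\calT_D$ is also closed under brackets.

The first lemma shows that this module depends only on the system state.
The second converts the modules into a linear system.
Both are proved in the Appendix.

\begin{lemma}\label{lem:module}
Every $\xi\in\calM$ has a full pattern, and all patterns full at $\xi$ give the same module $\calT_\xi$.
For all $u$, $y$ and $t\in\R$,
\begin{align}
\calT_{e^{tf_u}\xi} &= (e^{tA_u})_*\calT_\xi, \label{eq:equivariance}\\
\xi\in\Sigma_y &\implies K_y \in \calT_\xi. \label{eq:tangent}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:linear}
Suppose that $\calY$ is compact and that the fibres of $\xi\mapsto\calT_\xi$ are countable.
Then $\gothg$ is finite-dimensional, and there are an analytic immersion $\iota:\calM\to\RP^{m-1}$, matrices $U_u$ satisfying \eqref{eq:lin_dyn}, and a matrix $C(y)$ analytic near $\calY$, such that
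\begin{align*}
\iota(\xi)=\iota(\xi') \iff \calT_\xi=\calT_{\xi'}, \qquad
C(y)\,\iota(\xi)=0 \iff K_y\in\calT_\xi,
\end{align*}
for all $\xi,\xi'\in\calM$ and $y\in\calY$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let the system \eqref{eq:system} be controllable and observable, and let $\calY$ be compact.
The following are equivalent.
\begin{itemize}
\item[(a)] The system is an embedded system with symmetry.
\item[(b)] Some analytic information filter determines the value function of some admissible cost.
\item[(c)] Some analytic information filter determines whether $S(D)$ is empty.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b).
This is the construction of \cite{vgm24}, in the original coordinates and with zero initial gain.
Fix any matrix $B$ with $m$ rows, and let $v$ be a unit vector on the line $\iota(\xi)$.
Let $V_D(\xi)$ be the minimum of
\[
\frac12\int |\mu|^2\,\td t + \frac12\sum_j w_j\,|C(y_j)x(t_j)|^2
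\]
over solutions of $\dot x=-U_ux+B\mu$ that end at $v$, where the $t_j$ are the sample times.
The minimum is attained, and it is zero only if $\mu=0$ and every residual vanishes.
The cost is therefore admissible by \eqref{eq:lin_dyn} and \eqref{eq:lin_meas}.
Linear-quadratic theory gives $V_D(\xi)=\frac12v^\top Hv$, where $H$ starts at $0$ and obeys
\begin{align}\label{eq:riccati}
\frac{\td H}{\td t}=HU_u+U_u^\top H-HBB^\top H, \qquad \frac{\td H}{\td w}=C(y)^\top C(y).
\end{align}
This is an analytic information filter.

(b)$\Rightarrow$(c) follows from \eqref{eq:admissible}.

(c)$\Rightarrow$(a).
We first show that the filter determines $S(D)$ itself.
Suppose that $z(D)=z(D')$ and $\xi\in S(D)\setminus S(D')$.
By observability, there is a record $D_0$ compatible with exactly one initial state.
Let $\gamma$ steer $\xi$ to that state.
Then $D\gamma D_0$ and $D'\gamma D_0$ produce the same filter state, but only the first has a nonempty consistent set.
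This contradicts (c).

Next we prove the converse of \eqref{eq:tangent}.
Let $K_y\in\calT_\xi$ and let $D$ be full at $\xi$.
Choose small positive weights $w$ at which $\tD E_D$ has rank $\rho$.
The map $E_D$ takes a small neighbourhood of $w$, consisting of positive weights, onto a submanifold to which $K_y$ is tangent.
For small $\varepsilon>0$ there are therefore positive weights $w'$ with
\[
e^{\varepsilon K_y}(E_D(w))=E_D(w').
\]
The left side is the state after a record with consistent set $S(D)\cap\Sigma_y$.
The right side is the state after a record with consistent set $S(D)$.
These sets must be equal, so $\xi\in\Sigma_y$.
Thus
\begin{align}\label{eq:key}
\xi\in\Sigma_y \iff K_y\in\calT_\xi .
\end{align}

By \eqref{eq:equivariance} and \eqref{eq:key}, two states with the same module belong to the same consistent sets.
Observability then shows that $\xi\mapsto\calT_\xi$ is injective.
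Lemma \ref{lem:linear} provides an injective immersion satisfying \eqref{eq:lin_dyn}, and \eqref{eq:key} gives \eqref{eq:lin_meas}.
\end{proof}

The theorem does not assume that $\calM$ is compact, that any Lie-group acts on it, or that the sets $\Sigma_y$ are regular.
When the stabiliser is compact, as for kinematics on a Lie-group or rotations of a sphere, the Euclidean setting of \cite{vgm24} is recovered.

\begin{corollary}\label{cor:euclid}
Suppose the conditions of Theorem \ref{thm:main} hold, and the Lie-group of diffeomorphisms generated by the flows of \eqref{eq:system} has a compact stabiliser.
Then $\calM$ can be identified with the orbit of a matrix group in a Euclidean space, with linear dynamics and measurement equations of the form \eqref{eq:lin_meas}.
\end{corollary}

\begin{proof}
Restrict $\R^m$ to the span of $\iota(\calM)$, and replace each $U_u$ by its trace-free part.
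Let $\grpG$ be the group generated by the matrices $\exp(tU_u)$.
If an element of $\grpG$ fixes every line $\iota(\xi)$, its eigenvalue on that line is independent of $\xi$, since $\calM$ is connected.
That element is a scalar matrix of determinant one, hence $\pm I$.
It follows that the stabiliser of $\iota(\xi_0)$ in $\grpG$ is compact, so it acts on a nonzero $v\in\iota(\xi_0)$ by $\pm1$.
The map $X\iota(\xi_0)\mapsto Xv\otimes Xv$, $X\in\grpG$, is then well defined and is an injective immersion.
The required matrices are $U_u\otimes I+I\otimes U_u$ and $C(y)\otimes I$.
\end{proof}

Most of the structure survives if the filter returns only an estimate.

\begin{theorem}\label{thm:estimate}
Let the system be controllable and observable, and let $\calY$ be compact.
Suppose an analytic information filter is consistent, as it is under \eqref{eq:factor}.
Then $\gothg$ is finite-dimensional, and there are an analytic immersion $\iota:\calM\to\RP^{m-1}$ satisfying \eqref{eq:lin_dyn} and an analytic matrix $C(y)$ with the following properties.
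\begin{itemize}
\item[(i)] $C(y)\iota(\xi)=0$ whenever $\xi\in\Sigma_y$.
\item[(ii)] For each $\xi$ there is a record with $\xi\in S(D)$ after which the value function computed by \eqref{eq:riccati} vanishes only on the discrete set $\iota^{-1}(\iota(\xi))$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $O_\xi$ be the integral manifold of $\calT_\xi$ given by (F3), and let $D$ be full at $\xi$.
The fields $X_j$ in \eqref{eq:endpoint} lie in $\calT_\xi$ by Lemma \ref{lem:module}.
Hence $E_D$ maps small weights into $O_\xi$, and $\dim O_\xi\ge\rho$.
Applying \eqref{eq:module} to generators of $\calT_\xi$ at a point of rank $\rho$ gives $\dim O_\xi\le\rho$.
So $E_D$ is generically a submersion into $O_\xi$.
By analytic continuation, $\calT_\xi$ consists of all germs tangent to $O_\xi$.

Take a pattern with consistent set $\{\xi\}$, and precede it by a pattern that is full at the corresponding initial state.
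The result is full at $\xi$ and has consistent set $\{\xi\}$.
The estimate therefore equals $\xi$ on open subsets of $O_\xi$ arbitrarily close to $0$.
States with the same module share the same integral manifold, and a manifold contains only countably many disjoint nonempty open sets.
The fibres of $\xi\mapsto\calT_\xi$ are thus countable.
Lemma \ref{lem:linear} now applies, and \eqref{eq:tangent} gives (i).

For (ii), let $D$ be full at $\xi$, and suppose the computed value function vanishes at $\xi'$.
Then $C(y_j)\iota(\Phi_{\gamma_j}^{-1}\xi')=0$ for all $j$, so every $X_j$ lies in $\calT_{\xi'}$.
Thus $E_D$ is generically a submersion into the $\rho$-dimensional manifold $O_{\xi'}$ as well.
Hence $\calT_\xi=\calT_D=\calT_{\xi'}$, and $\iota(\xi')=\iota(\xi)$.
\end{proof}

\subsection{Hybrid Filters}

We now drop analyticity of the filter and the rest condition.
A \emph{hybrid filter} is any filter with the following property: for every fixed order of events, input values and weights, $z(D)$ is continuously differentiable on a dense open set of durations and measurements.
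This permits resets, switching and storage of selected samples.
Some such condition is needed to prevent a whole record from being encoded in the digits of one real number.

In this subsection the sensor is \emph{scalar}.
A measurement is a pair $y=(c,\eta)\in\R^l\times\R$, where $l\ge0$ and $c$ is a known sensor setting, and
\[
\Sigma_y=\{\xi \mid h(\xi,c)=\eta\}
\]
for an analytic function $h$.
The \emph{observability rank condition} requires the differentials of the iterated Lie derivatives $f_{u_k}\cdots f_{u_1}h(\cdot,c)$, $k\ge0$, to span every cotangent space.
Controllability is not assumed.

Fix inputs $\mathbf u=(u_1,\dots,u_p)$ and write $\Phi_t=e^{t_pf_{u_p}}\circ\dots\circ e^{t_1f_{u_1}}$.
For $a=(c,\eta,t)\in P:=\R^l\times\R\times\R^p$, define
\[
r(\xi,a):=h(\Phi_t^{-1}\xi,c)-\eta, \qquad S_a:=\{\xi\mid r(\xi,a)=0\}.
\]
For positive durations, $S_a$ is the consistent set after one sample followed by $p$ motions.
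Let $I=\{r=0\}\cong\calM\times\R^l\times\R^p$, and let $I^\circ\subseteq I$ be the set where $\tD_\xi r\ne0$.
For $(\xi,a)\in I^\circ$, let $\calE_{\xi,a}$ be the space of germs at $\xi$ of the functions $\tD_ar(\cdot,a)[v]$, $v\in P$, restricted to $S_a$.
This is the space of first order deformations of $S_a$ that changes of the record can produce.
Let $\kappa(\mathbf u)$ be its largest dimension, and let $I^*\subseteq I^\circ$ be the set where that dimension is attained.
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:rank}
Under the observability rank condition, $I^*$ is open in $I$ and its complement is null.
If a consistent hybrid filter of dimension $N$ exists and $d\ge2$, then $\kappa(\mathbf u)\le N$ for all $\mathbf u$.
\end{lemma}

\begin{theorem}\label{thm:hybrid}
Let $d\ge2$, and let the sensor be scalar and satisfy the observability rank condition.
If a hybrid filter is consistent, in particular if it satisfies \eqref{eq:factor} for an admissible cost, then $\gothg$ is finite-dimensional.
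The $f_u$ are then fundamental vector fields of a Lie-group action on $\calM$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rank}, we may choose $\mathbf u$ to maximise $\kappa=\kappa(\mathbf u)$.
Adding inputs cannot decrease $\kappa$, since their durations may be set to zero.
We may therefore assume that the Taylor coefficients of $r$ in $t$, for suitable values of $c$, include $d$ Lie derivatives whose differentials are independent on an open set $\Omega\subseteq\calM$.
For each $\xi\in\Omega$, the covectors $\tD_\xi r(\xi,a)$ with $(\xi,a)\in I$ then span the cotangent space.

\emph{Step 1: every $g\in\gothg$ satisfies $(gr)|_{S_a}\in\calE_{\xi,a}$ at all points of $I^*$.}
Append a motion $(u,s)$ to the sequence.
The derivative of the new residual with respect to $s$ at $s=0$ is $-f_ur$.
By maximality of $\kappa$, the claim holds for $g=f_u$.

Near a point of $I^*$, write $S_a$ as a graph over a fixed ball in $\R^{d-1}$, depending analytically on $a$.
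Choose $\kappa$ coordinates of $a$ for which the functions $\partial r/\partial a_i$ form a basis of $\calE_{\xi,a}$ throughout this neighbourhood.
Then
\[
f_ur+\sum_i\theta_i(a)\,\frac{\partial r}{\partial a_i}=0 \quad\text{on } S_a .
\]
Evaluating at $\kappa$ suitable points of the ball and applying Cramer's rule shows that the $\theta_i$ are analytic.
Thus $f_u+\tilde f_u$ is tangent to $I$, where $\tilde f_u=\sum_i\theta_i\,\partial/\partial a_i$ is a local vector field on $P$.
Tangency is preserved by linear combinations and by brackets, and $[g+\tilde g,\,g'+\tilde g']=[g,g']+[\tilde g,\tilde g']$.
This proves the claim for all of $\gothg$.

\emph{Step 2: choice of base points.}
By Fubini's theorem, there is $\xi^*\in\Omega$ such that almost every point of $I$ above $\xi^*$ lies in $I^*$.
Choose $a^1,\dots,a^d$ with $(\xi^*,a^i)\in I^*$ and with independent covectors $\tD_\xi r(\xi^*,a^i)$.

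We have $\kappa\ge2$.
Indeed, $\partial r/\partial\eta=-1$, so $\kappa=1$ would make every $\tD_ar[v]$ locally constant on $S_a$.
Then $\tD_a(\tD_\xi r)[v]$ would be a multiple of $\tD_\xi r$, and the line spanned by $\tD_\xi r(\xi^*,a)$ would be locally independent of $(c,t)$.
By analyticity all these covectors would lie on one line, contrary to $d\ge2$.

For each $i$, take a neighbourhood of $\xi^*$ in which $S_a$ is a connected graph, with all its points in $I^*$, for $a$ near $a^i$.
Since $\kappa\ge2$, the graph for $a^i$ contains a point $\xi_i$ such that $\tD_ar(\xi_i,a^i)$ and $\tD_ar(\xi^*,a^i)$ are independent.
Choose $k$ so that elements of each $\calE_{\xi_i,a^i}$ are determined by their $k$-jets at $\xi_i$.
This is the nonvanishing of a minor of size $\kappa$, so it persists for $a$ near $a^i$ with $\xi_i\in S_a$.

\emph{Step 3: finitely many jets determine $g$.}
Suppose $g\in\gothg$ has zero $k$-jet at $\xi_1,\dots,\xi_d$.
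For $\xi$ near $\xi^*$ and each $i$, the implicit function theorem gives $a$ near $a^i$ such that $S_a$ contains both $\xi_i$ and $\xi$.
By Step 1 and the choice of $k$, the function $gr$ vanishes on $S_a$ near $\xi_i$, and hence on the whole graph.
In particular, $\tD_\xi r(\xi,a)\,g(\xi)=0$.
The $d$ covectors obtained in this way are independent, so $g(\xi)=0$.
Thus $g$ vanishes near $\xi^*$, and by analyticity it vanishes everywhere.
Hence $\gothg$ injects into a finite-dimensional space of jets, and (F5) provides the group action.
\end{proof}

Step 3 is an analogue of jet determination along Segre varieties in CR geometry \cite{ber}.
For controllable systems, the conclusion is equivalent to the existence of a synchronous lift \cite{vgm25}.

\begin{remark}
With a full-state sensor, every system has a hybrid filter that determines $S(D)$: copy the first sample, integrate \eqref{eq:system}, and flag any later disagreement.
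Hence Theorem \ref{thm:main} does not extend to hybrid filters, and Theorem \ref{thm:hybrid} does not extend to arbitrary vector sensors.
\end{remark}

\section{Example: Attitude Estimation}

\subsection{Sensors that Admit a Global Filter}

Consider the kinematics $\dot R=R\omega^\times$ on $\SO(3)$ with input $\omega\in\R^3$, where $\omega^\times v=\omega\times v$.

\begin{corollary}
For an observable attitude sensor with compact range, the conditions of Theorem \ref{thm:main} hold if and only if
\[
\Sigma_y=\{R\in\SO(3)\mid Q(y,R)=0\} \qquad\text{for all } y\in\calY,
\]
where $Q$ is a finite vector of polynomials in the entries of $R$ with coefficients analytic near $\calY$.
\end{corollary}

\begin{proof}
The flows generate the right translations, which act freely.
If the conditions hold, Corollary \ref{cor:euclid} gives a Euclidean embedding whose coordinates span a finite-dimensional space of functions invariant under right translation.
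Such functions are matrix coefficients of representations of $\SO(3)$, and so they are polynomials in $R$.
Conversely, the vector of all monomials in $R$ of degree at most $\max(1,\deg Q)$ satisfies Definition \ref{def:embedded}.
\end{proof}

The sensor of \cite{vgm24} measures $R^\top n$ for a known time-varying direction $n$, and it satisfies this condition.
Now add a separately sampled channel $y=R_{11}+\exp(R_{21})$.
The projection of its level set $y=1$ to the $(R_{11},R_{21})$ plane is an arc of a transcendental curve.
By the Tarski--Seidenberg theorem, that level set is not algebraic.
The enlarged system has full symmetry and is observable, yet no analytic information filter determines the value function of any admissible cost.

\subsection{Gyroscope Bias}

Consider the system on $\SO(3)\times\R^3$ given by
\begin{align}\label{eq:bias}
\dot R=R(\omega-b)^\times, \qquad \dot b=0, \qquad h=s^\top R^\top n .
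\end{align}
The setting $c=(s,n)\in\R^6$ consists of a body-frame sensor axis and a reference vector.
Observers for scalar measurements of this kind are studied in \cite{melis}.

\begin{corollary}
No hybrid filter for \eqref{eq:bias}, of any finite dimension, satisfies \eqref{eq:factor} for any admissible cost and any $\beta<\infty$.
\end{corollary}

\begin{proof}
The outputs include the entries of $R$, and their derivatives at $\omega=0$ are the entries of $-Rb^\times$.
The observability rank condition therefore holds.
Identify a function $p:\R^3\to\R^3$ with the vector field $(Rp(b)^\times,0)$, so that the bracket becomes the pointwise cross product.
Then $\gothg$ contains the constant vector $\mathbf e_1$ and the function $b$.
Hence it contains $\ad_b^{2j+1}\mathbf e_1=(-|b|^2)^j\,b\times\mathbf e_1$ for every $j\ge0$.
These have different degrees, so $\gothg$ is infinite-dimensional and Theorem \ref{thm:hybrid} applies.
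\end{proof}

It is well known that bias destroys the structure used by invariant filters.
The corollary shows that, for this sensor, no other symmetry, admissible cost or switching logic restores global optimality with finitely many states.

\section{Conclusion}

For controllable and observable analytic systems with compact measurement range, the embedded systems with symmetry are exactly those for which an analytic information filter can propagate the value function of an admissible cost.
Whenever any such filter exists, a Riccati filter exists too.
For scalar sensors satisfying the rank condition in dimension at least two, symmetry is also necessary for hybrid filters to be optimal within a constant factor.
The sufficiency statement concerns an energy measured in the embedding space, and it makes no claim about a cost prescribed on the manifold.
The proof gives no bound on the embedding dimension in terms of the filter dimension, and the classification of analytic filters without the rest condition is not settled here.

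\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:module}]
If $D$ is full at $\xi$ and $\gamma$ is a sequence of motions, then $E_{D\gamma}=\Psi_\gamma\circ E_D$.
Hence $D\gamma$ is full at $\Phi_\gamma\xi$, and
\begin{align}\label{eq:push}
\calT_{D\gamma}=(\Psi_\gamma)_*\calT_D .
\end{align}
By controllability, every state has a full pattern.

Suppose that $D$ and $D'$ are full, and $D'$ is obtained from $D$ by deleting samples.
We claim that $\calT_D=\calT_{D'}$.
After reordering the weights, $E_{D'}(w')=E_D(w',0)$.
Passing to a submatrix in \eqref{eq:module} gives $\calT_D\subseteq\calT_{D'}$.
Conversely, let $X\in\calT_{D'}$.
Take a ball about $0$ on which $E_D$ and $X\circ E_D$ are analytic, and a point $(w',0)$ in it where $\tD E_{D'}$ has rank $\rho$.
Near this point both maps have constant rank $\rho$, so their images define the same germ of a submanifold, and $X$ is tangent to it.
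The minors of size $\rho+1$ in \eqref{eq:module} vanish on an open subset of the ball, and therefore on the whole ball.
This proves the claim.

Now let $D_1$ and $D_2$ be full at $\xi$.
Trace $\xi$ backwards through the motions of $D_2$, and let $\gamma$ steer $\xi$ to the resulting initial state.
Let $\delta$ consist of $\gamma$ followed by the motions of $D_2$.
The consistent set of $D_1\gamma D_2$ contains $\xi$.
Deleting the samples of $D_2$ leaves $D_1\delta$, so $D_1\gamma D_2$ is full.
Deleting the samples of $D_1$ leaves $D_2$ preceded by motions, and by the rest condition this pattern has the map $E_{D_2}$.
The claim and \eqref{eq:push} give
\[
\calT_{D_2}=(\Psi_\delta)_*\calT_{D_1}.
\]
The sequence $\delta$ does not depend on $D_1$, so the same identity holds with $D_2$ in place of $D_1$.
Since $(\Psi_\delta)_*$ is invertible, $\calT_{D_1}=\calT_{D_2}$.

Equation \eqref{eq:push} now gives \eqref{eq:equivariance} for $t\ge0$, and inverting the flows gives it for $t<0$.
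Finally, let $\xi\in\Sigma_y$ and append the sample $y$ to a pattern $D$ that is full at $\xi$.
The new consistent set contains $\xi$, so the new pattern has rank at most $\rho$.
Its Jacobian at zero final weight is $[\,\tD E_D,\;K_y\circ E_D\,]$.
This proves \eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Define the subspaces $L_k(\xi):=j^k\calT_\xi\subseteq\calJ_k$.
By \eqref{eq:jets} and \eqref{eq:equivariance},
\begin{align}\label{eq:grass}
L_k(e^{tf_u}\xi)=\exp(-t\ad_{A_u})\,L_k(\xi).
\end{align}
Controllability shows that $\dim L_k(\xi)$ is constant, so $L_k$ maps $\calM$ to a Grassmannian.
This map is analytic by (F4) and \eqref{eq:grass}, and it has constant rank by \eqref{eq:grass}.

\emph{Immersion.}
The fibres of $L_k$ are closed submanifolds that decrease with $k$.
Their connected components through a given point stop changing once their dimension does.
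By (F1), the limiting component lies in a fibre of $\xi\mapsto\calT_\xi$.
It is countable and hence a point.
So $L_k$ is an immersion for all large $k$.

\emph{Symmetry.}
The map sending $A$ to the linear vector field $X\mapsto-\ad_AX$ on $\calJ_k$ is a Lie-algebra homomorphism.
Write $g\in\gothg$ as a Lie polynomial in the $f_u$, and let $A_g$ be the same polynomial in the $A_u$.
Then $A_g(0)=0$.
By \eqref{eq:grass}, for every $k$, the field $g$ is $L_k$-related to the field that $-\ad_{A_g}$ induces on the Grassmannian.
Fields induced by linear maps form a finite-dimensional space.
Taking $L_k$ to be an immersion shows that $\gothg$ is finite-dimensional.

\emph{A single jet order suffices.}
This step follows the Noetherianity argument for jets of group actions in \cite{seigal,binyamini}.
Fix $\xi_0\in\calM$.
By (F5) and controllability, there are $g_1,\dots,g_q\in\gothg$ such that
\[
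\pi(t):=e^{t_1g_1}\circ\dots\circ e^{t_qg_q}(\xi_0)
\]
maps $\R^q$ onto $\calM$.
For every $k$,
\[
L_k(\pi(t))=T_k(t)L_k(\xi_0), \qquad
T_k(t):=\exp(-t_1\ad_{A_{g_1}})\cdots\exp(-t_q\ad_{A_{g_q}}).
\]
Let $\lambda_{i1},\dots,\lambda_{iN}$ be the eigenvalues of $\tD A_{g_i}(0)$.
By the description of the eigenvalues following \eqref{eq:jets}, the entries of $T_k(t)$ and $T_k(t)^{-1}$ are complex polynomials in the functions $t_i$ and $e^{\pm\lambda_{ij}t_i}$.
This finite list of functions does not depend on $k$.

Cover $\calY$ by finitely many closed cubes contained in the open set of $y$ for which $K$ is analytic at $(0,y)$.
On each cube, the condition $j^kK_y\in L_k(\pi(t))$ reads
\[
T_k(t)^{-1}j^kK_y\in L_k(\xi_0).
\]
This is a system of equations in the ring generated by the listed functions and the functions analytic near the cube.
That ring is Noetherian, by (F2) and Hilbert's basis theorem.
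The solution sets decrease with $k$, so they are eventually constant.
The same argument applies to the condition $L_k(\pi(t))=L_k(\pi(t'))$, written as $T_k(t')^{-1}T_k(t)L_k(\xi_0)\subseteq L_k(\xi_0)$.
By (F1), there is one $k$ for which $L_k$ is an immersion and
\[
j^kK_y\in L_k(\xi)\iff K_y\in\calT_\xi, \qquad L_k(\xi)=L_k(\xi')\iff\calT_\xi=\calT_{\xi'},
\]
for all $\xi,\xi'\in\calM$ and $y\in\calY$.

\emph{The embedding.}
We pass from subspaces to lines by the exterior power construction of Pl\"ucker and Chevalley.
Let $s=\dim L_k$ and identify $\bigwedge^s\calJ_k$ with $\R^m$.
Define
\[
\iota(\xi):=\textstyle\bigwedge^sL_k(\xi), \qquad C(y)v:=j^kK_y\wedge v,
\]
and let $U_u$ be the derivation of $\bigwedge^s\calJ_k$ induced by $\ad_{A_u}$.
The Pl\"ucker map is an embedding, and it turns \eqref{eq:grass} into \eqref{eq:lin_dyn}.
Finally, $C(y)\iota(\xi)=0$ exactly when $j^kK_y\in L_k(\xi)$.
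\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
The rank condition shows that $\tD_\xi r$ is not identically zero, so $I\setminus I^\circ$ is closed and null.
In a connected chart of $\calM$, the analytic fields $(\partial_ir)\partial_j-(\partial_jr)\partial_i$ span the tangent space of $S_a$ at points of $I^\circ$.
Apply all finite products of these fields to the row vector $\tD_ar$.
The result is an infinite matrix with analytic entries, and its rank at $(\xi,a)\in I^\circ$ is $\dim\calE_{\xi,a}$.
Above the chart, this rank is maximal outside a closed null subset of $I$.
Overlapping charts give the same maximum, and $\calM$ is connected.
This proves the first assertion.

Call $a$ \emph{generic} if $S_a\times\{a\}\subseteq I^*$.
Almost every $a$ is generic, for the following reasons.
The set $I\setminus I^\circ$ is the critical set of the projection $I\to P$, so its image is null by Sard's theorem.
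On $I^\circ$ the projection is a submersion, and $\dim\calE_{\xi,a}$ is locally constant along its fibres by analytic continuation.
Fubini's theorem, in countably many product charts, then shows that the null set $I^\circ\setminus I^*$ has null image.

Suppose that $\kappa:=\kappa(\mathbf u)>N$.
Let $Z(a)$ be the filter state after the sample $(c,\eta)$, with weight one, and the motions $(u_i,t_i)$.
Choose an open set of parameters on which the durations are positive, $S_a$ is nonempty, and $Z$ is continuously differentiable with constant rank.
The level sets of $Z$ foliate this set with codimension at most $N$.
By Fubini's theorem, there is a local leaf $F$ on which almost every point is generic.
Fix a generic $a\in F$.

Let $S'$ be one of the countably many components of $S_a$, and consider the set $W$ of parameters $a'$ with $S'\subseteq S_{a'}$.
If $a'\in W$ is generic, then $S'$ is open in $S_{a'}$.
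There are then $\kappa$ points $\xi_j\in S'$ at which the covectors $\tD_ar(\xi_j,a')$ are independent.
Near $a'$, the equations $r(\xi_j,\cdot)=0$ confine $W$ to a submanifold of codimension $\kappa$, whose dimension is less than that of $F$.
Countably many such submanifolds cover the generic points of $W$, so $W\cap F$ is null in $F$.
Consequently there are $a'\in F$, arbitrarily close to $a$, such that $r(\cdot,a')$ vanishes identically on no component of $S_a$.
For these, $Z(a')=Z(a)$ and $S_a\cap S_{a'}$ is null in $S_a$.

Fix $\xi\in S_a$.
We construct further motions and $d-1$ sensor settings whose error-free outputs, as a function $\sigma:\calM\to\R^{d-1}$ of the present state, have injective differential on $\mathrm T_\xi S_a$.
Suppose a nonzero tangent vector is annihilated by the outputs chosen so far, and transport it along the motions chosen so far.
By the rank condition, there is a further input sequence and a setting for which the derivative of the final output along this vector is a nonzero analytic function of the durations.
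Choose positive durations at which it is nonzero.
Each such step lowers the dimension of the kernel by one.

The map $(r(\cdot,a),\sigma)$ is a local diffeomorphism at $\xi$.
Hence $\sigma(S_{a'})$ contains a fixed ball about $\sigma(\xi)$ for all $a'$ close to $a$.
Take such an $a'$ with $Z(a')=Z(a)$ and $S_a\cap S_{a'}$ null in $S_a$.
Then $\sigma(S_a\cap S_{a'})$ is null, and we may choose a point $\zeta$ of the ball outside it.
Extend the records for $a$ and $a'$ by the same motions and settings, with measured values $\zeta$ and unit weights.
The extended records produce the same filter state, and therefore the same estimate.
Their consistent sets are nonempty and disjoint.
This contradicts consistency of the filter.
\end{proof}

\end{document}
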